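\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.}\;}{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\oo}{\Omega}
\newcommand{\G}{\Gamma}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\Ds}{\mathcal{D}_\sigma}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Optimal Shapes for Navier--Stokes Flow\\ at Arbitrary Reynolds Number}
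\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We study shape optimization for the three-dimensional stationary Navier--Stokes equations in bounded domains, without any smallness, uniqueness, nondegeneracy or symmetry assumption on the flow. We prove a maximum principle of Pontryagin type for deformations of a $C^{1,\gamma}$ part of the wall, and we draw three conclusions. First, under mild conditions on the wall shear, the formal adjoint system is solvable at an optimal shape even if the linearized operator is singular, and the wall shear makes an angle of at most $\arccos\frac13$ with the adjoint wall shear. Second, the force and the torque on a body are locally exactly controllable by its shape. If the regular part of the wall has a stagnation point, the volume can be prescribed too. Third, at no Reynolds number does a $C^{1,\gamma}$ body bounded by a closed surface other than a torus optimize drag, lift, their ratio or the dissipation among bodies of the same volume and topology.\\[8pt]
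\textbf{Keywords.} shape optimization; Navier--Stokes equations; adjoint state; maximum principle; needle variation; minimum drag.\\[8pt]
\textbf{AMS subject classifications.} 49Q10, 49K20, 35Q30, 76D55.

\section{Introduction}

The design of a body or a duct in a viscous stream usually rests on the adjoint method. One solves the state equations and a linear adjoint system, and reads the shape gradient from the product of the two wall shears. The method is applied at large Reynolds numbers, where steady flows need not be unique and need not depend differentiably on the domain. We ask what is true of an optimal shape in that regime, and whether a smooth optimal body can exist.

The optimality conditions go back to Pironneau \cite{P73,P74}. He found that a body of given volume and least Stokes drag has wall vorticity of constant modulus, observed that this is incompatible with a blunt nose, and predicted conical ends. For Navier--Stokes flow, rigorous derivations generally use small data or an invertible linearization; see \cite{BFLS,GH,HP}, and \cite{GKM} for a multiplier approach in a plane channel. Gao, Ma and Zhuang \cite{GMZ} obtained the shape gradients of a tracking functional and of the enstrophy by the Piola transformation, in the regime of uniqueness. They recovered the tracking gradient formally from a nonconvex minimax, and conjectured that the state derivative can be bypassed in this way. Sturm's averaged adjoint method \cite{Sturm} dispenses with the saddle point, but solvability of the adjoint equation is one of its hypotheses.

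When the control is a body force, singular states can be handled by unique continuation (see \cite{AC}). When the control is the shape, two obstructions appear. Let $a$ and $b$ be the wall shears of the state and of the adjoint state. A degenerate multiplier only satisfies $a\cdot b=0$, and in three dimensions this does not make either factor vanish. Moreover, $b=0$ is not a full set of Cauchy data, because the adjoint pressure on the wall remains unknown. The same obstructions stop Pironneau's argument against a blunt nose, which needs the multiplier of the volume constraint to be nonzero.

We remove both obstructions and prove the following, for every viscosity and every steady flow.
\begin{itemize}
\item[(i)] At an optimal shape the adjoint system of \cite{GMZ} has a solution for which the shape gradient vanishes and $3\,a\cdot b\ge|a||b|$. The hypotheses concern only the vanishing of the state at the wall (Theorem \ref{th:adj}).
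\item[(ii)] For unforced flow along a no-slip wall, any finite number of independent moments of the traction, such as force, torque and dissipation, can be given arbitrary nearby values by deforming a small regular patch of the wall. If $a$ has a zero in the patch, the volume can be prescribed as well (Theorem \ref{th:con}).
\item[(iii)] Hence an optimal body has no stagnation point on the regular part of its boundary, and no $C^{1,\gamma}$ body bounded by a surface of genus $\ne1$ is optimal (Corollary \ref{co:body}).
\end{itemize}
To our knowledge, none of these was known at arbitrary Reynolds number. Controllability by the shape was studied in \cite{CZ} for a scalar equation and in \cite{LPF} for linearized plane flow problems. The results there for the continuous problems concern approximate controllability of the linearization.

The proof inserts finitely many small copies of fixed profiles into the wall. Their effects on the Lagrangian are of orders $\eps^3$, $\eps^4$ and $\eps^5$, and we combine them in the manner of high order maximum principles for ordinary differential equations \cite{Krener,BS}. Oblique riblets remove the first obstruction. This device has precedents. A similar orthogonality relation arises for multiple Stokes eigenvalues \cite{OZ} and was treated by localized second variations in \cite{CKL}; oscillating variations are used in \cite{Henry}; symbols of shape Hessians and of rough walls are computed in \cite{KSG,YSMG,KBS}. The main new ingredient removes the second obstruction. It is a cavity under a thin perforated lid, whose effect on a multiplier with a wall pressure gradient has either sign, according to the height of the lid.

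Section \ref{s2} contains the notation and the statements. In Section \ref{s3} we study the profiles in a half-space. Section \ref{s4} is devoted to the maximum principle. In Section \ref{s5} we deduce the main results and give an example.

\section{Preliminaries and statement of the problem}\label{s2}

\subsection{Flows and the velocity method}

For an open set $G\subset\R^3$, let $\Ds(G)$ be the space of smooth solenoidal fields with compact support in $G$. Let $V(G)\subset L^6(\R^3)^3$ be its completion for the norm $\|\ph\|=\|\D\ph\|_{2}$. Such fields are always extended by zero, and integrals with no domain indicated are over $\R^3$. The transpose of $\D\ph$ is ${}^*\D\ph$.

A \emph{deformation} is the time-one map $T$ of a smooth, time dependent, compactly supported velocity field. Its Piola transform
\[
P_T\ph=\big((\det\D T)^{-1}\D T\,\ph\big)\circ T^{-1}
\]
preserves solenoidal fields and is an isomorphism from $V(G)$ onto $V(T(G))$. We put
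\[
Q_T(\ph,\psi)=\int\big(\D P_T\ph:\D P_T\psi-\D\ph:\D\psi\big).
\]
The integrand has compact support, so $Q_T$ is a continuous bilinear form on $H^1_{\rm loc}$.

The fluid domain $\oo\subset\R^3$ is bounded, open and connected. Deformations take place in an open set $O$. We assume that $\G=\p\oo\cap O$ is not empty and that near each point of $\G$ the set $\oo$ is the epigraph of a $C^{1,\gamma}$ function, $\gamma>0$. Nothing is assumed about the rest of $\p\oo$. The \emph{inner} unit normal on $\G$ is $\nu$, and $V=V(\oo)$.

Let $\alpha>0$ be arbitrary, and let $f\in C_c^\infty(\R^3)^3$ and $g\in\Ds(\R^3)$. The state equations are
\[
-\alpha\Delta y+\D y\,y+\nabla p=f,\quad \dv y=0\quad\text{in }\oo,\qquad y=g\quad\text{on }\p\oo .
\]
A \emph{flow in $\oo$} is any weak solution. That is, $y=g+u$ with $u\in V$ and $\langle e(u),\ph\rangle=0$ for all $\ph\in V$, where
\begin{gather*}
\langle e(u),\ph\rangle=\int\big(\alpha\D u:\D\ph-N(u):\D\ph-h\cdot\ph\big),\\
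N(u)=u\otimes u+u\otimes g+g\otimes u,\qquad h=f+\alpha\Delta g-\D g\,g .
\end{gather*}
Flows exist by Leray's theorem and are smooth in $\oo$. The linearization
\[
\langle L\psi,\ph\rangle=\int\big(\alpha\D\psi-y\otimes\psi-\psi\otimes y\big):\D\ph
\]
is a Fredholm operator $V\to V'$ of index zero, possibly singular. We say that $v\in V$ solves the \emph{adjoint system} with right side $F$ if $\langle L\psi,v\rangle=\int F\cdot\psi$ for all $\psi\in V$, that is,
\begin{equation}\label{adj}
-\alpha\Delta v-\D v\,y+{}^*\D y\,v+\nabla q=F,\quad\dv v=0\quad\text{in }\oo,\qquad v=0\quad\text{on }\p\oo .
\end{equation}
After a change of $q$, the term ${}^*\D y\,v$ may be replaced by $-{}^*\D v\,y$.

\subsection{Behaviour at the wall}

We use the localized form of the $L^r$ and Schauder theories for the Stokes system \cite{GSS,GM,CD}. Suppose that, in $\oo$ near a point of $\G$, the pair $(w,q)\in W^{1,s}\times L^s$, $s>1$, satisfies
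\[
-\alpha\Delta w+\nabla q=\dv F_1+F_0,\qquad\dv w=0,\qquad w|_\G=0 .
\]
Then the following holds in a smaller neighbourhood.
\begin{itemize}
\item[(R1)] If $\frac32<r<\infty$, $F_1\in L^r$ and $F_0\in L^{3r/(3+r)}$, then $\D w,q\in L^r$.
\item[(R2)] If $F_1$ is H\"older continuous and $F_0\in L^4$, then $\D w$ and $q$ are H\"older continuous up to $\G$.
\end{itemize}

\begin{lemma}\label{le:reg}
Let $y=g+u$ be a flow, and let $v$ solve \eqref{adj} with $F\in L^{4/3}(\oo)$ of class $L^4$ near $x\in\G$.
\begin{itemize}
\item[(a)] $\D u$ and $\D v$ are H\"older continuous up to $\G$ near $x$.
\item[(b)] Let $w=u$, or let $w=v$ with $F$ H\"older continuous near $x$. If $\p_\nu w=0$ on $\G$ near $x$, then $\D^2w$ is H\"older continuous up to $\G$ near $x$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The pressures are in $L^2$ near $x$. Since $N(u)\in L^3$, (R1) gives $\D u\in L^3$. Then $N(u)$, and hence $\D u$, is in every $L^r$. So $N(u)$ is H\"older continuous and (R2) applies. For $v$ we have $F_0=F+(\D v+{}^*\D v)y\in L^2$. Hence $\D v\in L^6$, so $F_0\in L^4$ and (R2) applies.

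(b) By (a), $-\alpha\Delta w+\nabla q=F_0$, where $F_0$ and $\D w$ are of class $C^{\gamma'}$ up to $\G$ for some $\gamma'\in(0,1)$. Apply the interior Schauder estimate to $w$ minus its first Taylor polynomial. This gives $|\D^2w|+|\nabla q|\le C\,{\rm dist}(\cdot,\G)^{\gamma'-1}$. Thus $(\p_iw,\p_iq)\in W^{1,s}\times L^s$ for some $s>1$. This pair solves the Stokes system with right side $\p_iF_0$, and $\p_iw=0$ on $\G$. We conclude by (R2).
\end{proof}

We define the \emph{wall shears}
\[
a=a_1=\p_\nu u,\qquad b=b_1=-\p_\nu v\qquad\text{on }\G .
\]
On an open part of $\G$ where $a=0$ we put $a_2=\p_\nu^2u$, and where $b=0$ we put $b_2=-\p_\nu^2v$. These fields are continuous. They are tangent to $\G$, because $\dv u=0$ and $\D u=a\otimes\nu$, respectively $\D^2u=a_2\otimes\nu\otimes\nu$, and similarly for $v$. A zero of $a$ is a \emph{stagnation point}.

\begin{lemma}\label{le:uc}
Let $y$ be a flow. Let $w$ be a smooth solenoidal field in $\oo$ such that $-\alpha\Delta w+\nabla q$ equals either $-\D w\,y$ or $(\D w+{}^*\D w)y$. If $w$ is $C^2$ up to a nonempty open part of $\G$, and $w$, $\D w$, $\D^2w$ vanish there, then $w=0$ in $\oo$.
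\end{lemma}

\begin{proof}
The equation gives $\nabla q=0$ on that part of $\G$, so $q$ is locally constant there. Extend $w$ by zero and $q$ by a constant into a small ball $B_0$ centred on it. The equation then holds in $\oo\cup B_0$, where $y=g+u$ is locally Lipschitz. Its right side is in $H^1_{\rm loc}$, so $w\in H^3_{\rm loc}$. We have
\[
\curl(\D w\,y)=(\D\curl w)\,y+O(|\D y||\D w|),\qquad\curl({}^*\D w\,y)=\sum_i\nabla y_i\wedge\nabla w_i,
\]
and $\Delta w=-\curl\curl w$. Hence $\Xi=(w,\curl w)\in H^2_{\rm loc}$ satisfies $|\Delta\Xi|\le C|\D\Xi|$ locally. It vanishes on an open set, and therefore everywhere, by Aronszajn's unique continuation theorem \cite{Ar}.
\end{proof}

\subsection{Statement of the problem and of the results}

An \emph{admissible cost} is a functional which, on flows, has the form
\begin{equation}\label{cost}
J(\oo,y)=\int_\oo\rho\,dx+\Phi(u).
\end{equation}
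Here $\rho\in C(\R^3)$, the function $\Phi$ is of class $C^2$ on $L^2(\R^3)^3$, and its gradient $\nabla\Phi(\ph)$ is locally Lipschitz in $O$ whenever $\ph$ is. The volume $|\oo|$ is admissible. So are the two costs of \cite{GMZ},
\[
J_1=\frac12\int_\oo|y-y_d|^2,\qquad J_2=\frac\alpha2\int_\oo|\curl y|^2,
\]
where $y_d\in C_c^\infty(\R^3)^3$. For $J_1$ we have $\rho=\frac12|g-y_d|^2$ and $\nabla\Phi(u)=y-y_d$. For $J_2$, the energy identity $\alpha\|u\|^2=\int(h\cdot u-u\otimes u:\D g)$ gives
\begin{equation}\label{J2}
J_2=\frac\alpha2\int_\oo|\curl g|^2+\frac12\int\big(f\cdot u-\alpha u\cdot\Delta g-N(u):\D g\big).
\end{equation}

A pair $(\oo',y')$ is \emph{$r$-close} to $(\oo,y)$ if $\oo'=T(\oo)$ for a deformation with velocity supported in $O$ and $\sup|T-{\rm I}|<r$, and if $y'=g+u'$ is a flow in $\oo'$ with $\|u'-u\|<r$. A \emph{local minimizer} is a pair that minimizes among the $r$-close pairs, for some $r>0$. Competitors thus have the topology and the regularity of $\oo$.

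We say that a vector $J=(J^1,\dots,J^m)$ of admissible costs is \emph{controllable} at $(\oo,y)$ if, for every $r>0$, its values on the $r$-close pairs fill a neighbourhood of $J(\oo,y)$ in $\R^m$.

If $g$ itself solves the equations, then $y=g$ does not feel the wall at all. We exclude such situations by assuming that
\begin{itemize}
\item[(H)] either $a\not\equiv0$ on $\G$, and then we put $j=1$; or $a\equiv0$ and $a_2\not\equiv0$, and then we put $j=2$.
\end{itemize}
In both cases we set $\G_0=\{x\in\G:a_j(x)\ne0\}$.

\begin{theorem}\label{th:adj}
Assume {\rm(H)}. Let $(\oo,y)$ be a local minimizer of an admissible cost, either without constraint or under the constraint $|\oo'|=|\oo|$. In the second case assume that $\overline{\G}_0\cap\G$ contains a stagnation point; this is automatic if $\G$ is a closed connected surface other than a torus. Then \eqref{adj} with $F=\nabla\Phi(u)$ has a solution $v$ such that
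\begin{equation}\label{opt}
\rho+\mu=\alpha\,a\cdot b\qquad\text{and}\qquad3\,a\cdot b\ge|a||b|\qquad\text{on }\overline{\G}_0\cap\G,
\end{equation}
where $\mu$ is a constant, equal to zero in the unconstrained case.
\end{theorem}

For $J_1$, the function $\rho-\alpha\,a\cdot b$ is the density $\frac12|y-y_d|^2+\alpha\,\p_\nu(y-g)\cdot\p_\nu v$ of the shape gradient found in \cite{GMZ}.

Next we consider unforced flow along a no-slip wall: $f=0$, and $g=0$ in $O$. For $\ph\in\Ds(\R^3)$ vanishing in $O$, we define the \emph{traction moment}
\[
M_\ph(\oo,y)=\int_\oo\big(\alpha(\D y+{}^*\D y)-y\otimes y\big):\D\ph .
\]
For smooth boundaries this is the traction minus the momentum flux, integrated against $\ph$ over $\p\oo$. On competitors,
\begin{equation}\label{M}
M_\ph=\text{const}-\int\big(\alpha u\cdot\Delta\ph+N(u):\D\ph\big).
\end{equation}
So $M_\ph$ is admissible, with $\rho=0$ and $\Phi'(u)\psi=\langle L\psi,\ph\rangle$ for $\psi\in V$. By \eqref{J2}, $J_2=\frac12M_g+\text{const}$. The viscous dissipation is $2J_2+\text{const}$. We call $\ph_1,\dots,\ph_m$ \emph{independent} if no nontrivial linear combination of them agrees on $\oo$ with an element of $V$.

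\begin{theorem}\label{th:con}
Let $f=0$, let $g=0$ in $O$, and let $y\not\equiv0$ be any flow in $\oo$. Let $M=(M_{\ph_1},\dots,M_{\ph_m})$ with $\ph_1,\dots,\ph_m$ independent.
\begin{itemize}
\item[(i)] $M$ is controllable at $(\oo,y)$.
\item[(ii)] If $\G$ contains a stagnation point, then $(M,|\oo|)$ is controllable at $(\oo,y)$.
\item[(iii)] If $(M,|\oo|)$ is not controllable, then there are $\lambda\in\R^m$ and $v\in V$ with $\langle L\psi,v-\sum\lambda_i\ph_i\rangle=0$ for all $\psi\in V$, such that $a\cdot b=1$ and $|a||b|\le3$ everywhere on $\G$.
\end{itemize}
\end{theorem}

The main example is a \emph{body in a container}. Here $\oo=\mathcal C\setminus K$, where $\mathcal C$ is a bounded Lipschitz domain and $K\subset\mathcal C$ is compact. We take $f=0$, $g=0$ near $K$ and $g\not\equiv0$ on $\p\mathcal C$. Fields with linearly independent traces on $\p\mathcal C$ are independent. If $\ph$ vanishes near $K$ and is a translation or a rotation near $\p\mathcal C$, then by conservation of momentum $M_\ph$ is the corresponding component of the force or of the torque on $K$. Such fields are obtained by cutting off a vector potential.

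\begin{corollary}\label{co:body}
For a body in a container, suppose that some component of $\p K$ is a closed $C^{1,\gamma}$ surface of genus $\ne1$, near which $\oo$ is locally an epigraph. Then, for every $\alpha>0$ and every flow, the vector
\[
(\text{force},\ \text{torque},\ \text{volume})\in\R^7
\]
is controllable, and so is the vector $(\text{dissipation},\ \text{volume})$. In particular, at fixed volume, $(\oo,y)$ is neither a local minimizer nor a local maximizer of the drag, the lift, their ratio or the dissipation. None of these attains its infimum or supremum over the pairs formed by a $C^{1,\gamma}$ (or $C^\infty$) body of given volume, diffeomorphic to a ball, and a flow around it.
\end{corollary}

\section{The half-space problem}\label{s3}

\subsection{The interaction of two wall flows}

Write $z=(z',z_3)$, $H=\{z_3>0\}$ and $\Pi=\p H$. In this section $a,b$ are constant horizontal vectors, $j,k\in\{1,2\}$, and
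\[
U=a\,z_3^j/j!,\qquad W=b\,z_3^k/k!,\qquad U^+=1_HU,\qquad W^+=1_HW .
\]
A compactly supported solenoidal field has integral zero, and $\Delta U$, $\Delta W$ are constant. Therefore
\begin{equation}\label{null}
\int\D U:\D\ph=\int\D W:\D\ph=0\quad\text{for compactly supported solenoidal }\ph\in H^1(\R^3)^3 .
\end{equation}

Let $S$ be a deformation, which we call a \emph{profile}. Put $G=S(H)$ and $\vol S=\int(1_G-1_H)$. The space $V(H)$ consists of all solenoidal $\ph\in L^6(\R^3)^3$ with $\D\ph\in L^2$ that vanish outside $H$ \cite{Hey}. By the Piola transform, the same description holds for $V(G)$.

There is a unique $Y_U\in P_SU^++V(G)$ such that
\begin{equation}\label{model}
\int\D Y_U:\D\ph=0\qquad\text{for all }\ph\in\Ds(G).
\end{equation}
Indeed, by \eqref{null} this says that $Y_U-U$, which has finite Dirichlet integral in $G$, is orthogonal to $V(G)$. We define $Y_W$ in the same way, and set
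\[
B_{jk}(S;a,b)=Q_S(P_S^{-1}Y_U,W^+).
\]
This number is bilinear in $(a,b)$.

\begin{lemma}\label{le:B}
Let $\tilde U$, $\tilde W$ differ from $P_SU^+$, $P_SW^+$ by compactly supported elements of $V(G)$. Then
\begin{align}
B_{jk}(S;a,b)&=\int\big(\D\tilde U:\D\tilde W-\D U^+:\D W^+\big)-\int\D(Y_U-\tilde U):\D(Y_W-\tilde W)\label{B1}\\
&=\int(1_H-1_G)\,\D U:\D W+\int_G\D(Y_U-U):\D(Y_W-W).\label{B2}
\end{align}
In particular $B_{jk}(S;a,b)=B_{kj}(S;b,a)$.
\end{lemma}

\begin{proof}
Apply \eqref{null} to $Y_U-P_S^{-1}Y_U$. It shows that $\D(P_S^{-1}Y_U):\D W^+$ and $\D Y_U:\D W$ have the same integral over a large ball. Since \eqref{model} extends to compactly supported elements of $V(G)$, we obtain
\[
B_{jk}(S;a,b)=\int_G\D Y_U:\D(\tilde W-W).
\]
For \eqref{B1}, insert $Y_U=\tilde U+(Y_U-\tilde U)$. Use \eqref{null} with $\ph=\tilde U-U^+$ in the first term, and $Y_W-W\perp V(G)$ in the second. For \eqref{B2}, insert $Y_U=U+(Y_U-U)$. Use \eqref{null} with $\ph=\tilde W-W^+$ in the first term, and $Y_U-U\perp V(G)$ in the second.
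\end{proof}

We also recall the Stokes flow $\ph\in L^6(H)^3$ of finite Dirichlet integral with compactly supported trace $(\ph_0,n)$, where $\ph_0$ is horizontal. With the unitary Fourier transform in $z'$, it is
\[
\hat\ph=\Big[(\hat\ph_0,\hat n)+z_3\Big(\frac{i\xi\cdot\hat\ph_0}{|\xi|}-\hat n\Big)(i\xi,-|\xi|)\Big]e^{-|\xi|z_3}.
\]
Let $\psi$ be a solenoidal field of the same class with horizontal trace $\psi_0$. Integration by parts gives
\begin{equation}\label{DtN}
\int_H\D\ph:\D\psi=\int_{\R^2}\Big(|\xi|\hat\ph_0+\frac{(\xi\cdot\hat\ph_0)\,\xi}{|\xi|}+i\xi\,\hat n\Big)\cdot\overline{\hat\psi_0}\,d\xi .
\end{equation}

\subsection{Shallow profiles}

Let $\eta\in C_c^\infty(\R^3)$ be independent of $z_3$ near $\Pi$, and let $\eta_0=\eta|_\Pi$. For small $|t|$, the map $S_t={\rm I}+t\eta e_3$ is a profile, with $S_t(H)=\{z_3>t\eta_0\}$ and $\vol S_t=-t\int_\Pi\eta_0$. We write $P_t$, $Q_t$ for $P_{S_t}$, $Q_{S_t}$.

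\begin{lemma}\label{le:sh}
As $t\to0$,
\begin{equation}\label{shallow}
B_{jk}(S_t;a,b)=\frac{t^{j+k-1}}{j+k-1}\,a\cdot b\int_\Pi\eta_0^{j+k-1}+\frac{t^{j+k}}{j!\,k!}\big(\mathcal E(\eta_0)+o(1)\big),
\end{equation}
where
\[
\mathcal E(\eta_0)=\int_{\R^2}\sigma(\xi)\,\widehat{\eta_0^j}\;\overline{\widehat{\eta_0^k}}\,d\xi,\qquad\sigma(\xi)=|\xi|\,a\cdot b+\frac{(a\cdot\xi)(b\cdot\xi)}{|\xi|}.
\]
If $3\,a\cdot b<|a||b|$, then $\mathcal E(\eta_0)<0$ for some $\eta_0$.
\end{lemma}

\begin{proof}
The first term of \eqref{shallow} is the first term of \eqref{B2}. The field $t^{-j}P_t^{-1}(Y_U-U)$ in $H$ has the trace
\[
-\big(a-t(a\cdot\nabla\eta_0)e_3\big)\eta_0^j/j!\,.
\]
It is orthogonal to $V(H)$ for the pulled-back Dirichlet form, which differs from the Dirichlet form by $O(t)$ in norm. So it converges in the Dirichlet norm to the Stokes flow with trace $-a\eta_0^j/j!$. The same holds for $W$, and \eqref{DtN} gives \eqref{shallow}.

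The minimum of $\sigma$ on the unit circle is $\frac12(3\,a\cdot b-|a||b|)$. Let it be attained at $\omega$, and take the riblets $\eta_0=\chi(z')(2+\cos\kappa\omega\cdot z')$ with $0\le\chi\in C_c^\infty(\R^2)$, $\chi\ne0$. Then $\eta_0^j=\chi^j\sum_{|n|\le j}c_{jn}e^{in\kappa\omega\cdot z'}$ with all $c_{jn}>0$. Since $\sigma$ is even, Lipschitz and homogeneous of degree one,
\[
\lim_{\kappa\to\infty}\kappa^{-1}\mathcal E(\eta_0)=\sigma(\omega)\sum_{|n|\le\min(j,k)}|n|\,c_{jn}c_{kn}\int_\Pi\chi^{j+k}.
\]
This is negative if $\sigma(\omega)<0$.
\end{proof}

\begin{corollary}\label{co:leg}
If $\rho\in\R$ and $\rho\vol S+\alpha B_{11}(S;a,b)\ge0$ for every profile $S$, then $\rho=\alpha\,a\cdot b$ and $3\,a\cdot b\ge|a||b|$.
\end{corollary}

\begin{proof}
Take $S=S_t$. The coefficient of $t$ must vanish, and that of $t^2$ must be nonnegative.
\end{proof}

\subsection{A cavity under a lid}

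When $j+k=3$ and $a\cdot b>0$, the leading term of \eqref{shallow} is positive for every $\eta_0\neq0$. This case needs a profile of a different kind.

\begin{proposition}\label{pr:neg}
If $a\ne0$ and $b\ne0$, then for all $j,k\in\{1,2\}$ there is a profile $S$ with $B_{jk}(S;a,b)<0$.
\end{proposition}

\begin{proof}
If $a\cdot b=0$, use Lemma \ref{le:sh} with $\mathcal E(\eta_0)<0$ and $t>0$. If $a\cdot b\ne0$ and $j=k$, the first term of \eqref{shallow} is odd in $t$, and we take $\eta_0\ge0$ and $t$ of the suitable sign. By symmetry, there remains the case $j=1$, $k=2$, $a\cdot b\ne0$.

\emph{Step 1. The perforated plane.} Let $\Sigma=\{z\in\Pi:|z'|<1\}$ and $G_\infty=(\R^3\setminus\Pi)\cup\Sigma$. For $\ph\in\Ds(G_\infty)$,
\[
\int\D U^+:\D\ph=-\int_\Sigma a\cdot\ph,\qquad\int\D W^+:\D\ph=-\int_Hb\cdot\ph=\int_\Sigma(b\cdot z)\,\ph_3 .
\]
These functionals are bounded on $V(G_\infty)$. Define $\delta_U,\delta_W\in V(G_\infty)$ by
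\[
\int\D\delta_U:\D\ph=\int_\Sigma a\cdot\ph,\qquad\int\D\delta_W:\D\ph=-\int_\Sigma(b\cdot z)\,\ph_3\qquad(\ph\in V(G_\infty)).
\]
Both are orthogonal to $V(H)$. Reflection of vector fields in $\Pi$ is an isometry of $V(G_\infty)$ which fixes $\delta_U$ and reverses $\delta_W$. Hence
\begin{equation}\label{sym}
\int\D\delta_U:\D\delta_W=0,\qquad\delta_W|_\Pi=n\,e_3\quad\text{with }\operatorname{supp}n\subset\overline\Sigma .
\end{equation}
Moreover, $\int_\Sigma b\cdot\delta_U$ is the scalar product of the functionals $\int_\Sigma a\cdot\ph$ and $\int_\Sigma b\cdot\ph$ in $V(G_\infty)'$. As a form in $(a,b)$ it is symmetric, positive definite and invariant under rotations. So
\begin{equation}\label{c0}
\int_\Sigma b\cdot\delta_U=c_0\,a\cdot b,\qquad c_0>0 .
\end{equation}

\emph{Step 2. Approximation by profiles.} Choose profiles $S^l$, $l\in\mathbb N$, such that the sets $G_l=S^l(H)$ satisfy $H\subset G_l\subset G_\infty$ and eventually contain each compact subset of $G_\infty$. For this, join $H$ through the neck $\{|z'|<1-1/l\}$ to the chamber $\{|z'|<l,\ -l<z_3<-1/l\}$, and round the edges. The resulting surface of revolution is obtained from $\Pi$ by a compactly supported isotopy.

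Now let $\eta=\eta_*(z/\Lambda)$ with $\Lambda\ge1$, where $\eta_*\in C_c^\infty(\R^3)$ equals $1$ for $|z|\le2$ and is independent of $z_3$ near $\Pi$. Near the hole, $S_t$ lifts the lid by $t$. We apply \eqref{B1} to $S=S_t\circ S^l$ with $\tilde U=P_tU^+$ and $\tilde W=P_tW^+$, which is allowed because $S_t(H)\subset S(H)$.

Let $\delta_U^t\in V(G_\infty)$ solve
\begin{equation}\label{dt}
\int\D\delta_U^t:\D\ph+Q_t(U^++\delta_U^t,\ph)=\int\D\delta_U:\D\ph\qquad(\ph\in V(G_\infty)),
\end{equation}
and define $\delta_W^t$ similarly. Then $Y_U-\tilde U$ is the orthogonal projection of $P_t\delta_U^t$ onto $V(S_t(G_l))$, so it tends to $P_t\delta_U^t$ as $l\to\infty$. The same holds for $W$. Hence $B_{12}(S_t\circ S^l;a,b)$ tends to
\[
\beta(t)=Q_t(U^+,W^+)-\int\D\delta_U^t:\D\delta_W^t-Q_t(\delta_U^t,\delta_W^t).
\]
The function $\beta$ is smooth near $0$, and $\beta(0)=0$ by \eqref{sym}. It suffices to prove that $\beta'(0)\ne0$ for large $\Lambda$.

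\emph{Step 3. Moving the lid.} Let $\dot Q=\p_tQ_t|_{t=0}$. Differentiating \eqref{dt} and its analogue for $W$, we find
\[
\beta'(0)=\dot Q(U^++\delta_U,W^++\delta_W).
\]
For a smooth solenoidal field $\ph$ put $\dot\ph=\p_tP_t\ph|_{t=0}=(\nabla\eta\cdot\ph)e_3-\p_3(\eta\ph)$. This field is solenoidal and compactly supported. For $X=U$ or $X=W$, Hadamard's formula gives
\[
\dot Q(X^+,\ph)=\int_H\big(\D\dot X:\D\ph+\D X:\D\dot\ph\big)-\int_\Pi\eta\,\D X:\D\ph .
\]
We have $\int_H\D U:\D\dot\ph=\int_\Pi\eta\,a\cdot\p_3\ph$ and $\int_H\D W:\D\dot\ph=-\int_Hb\cdot\dot\ph=-\int_\Pi\eta\,b\cdot\ph$. Therefore
\[
\dot Q(U^+,\ph)=\int_H\D\dot U:\D\ph,\qquad\dot Q(W^+,\ph)=\int_H\D\dot W:\D\ph-\int_\Pi\eta\,b\cdot\ph .
\]
By density these formulas also hold for $\ph\in V(G_\infty)$. On $\Pi$ we have $\dot U=-\eta a$ and $\dot W=0$; in particular $1_H\dot W\in V(H)$. We can now evaluate the four terms of $\beta'(0)$.
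\begin{itemize}
\item $\dot Q(U^+,W^+)=\dot Q(W^+,U)=0$, by \eqref{null}.
\item $\dot Q(\delta_U,W^+)=-c_0\,a\cdot b$, by \eqref{c0} and $\delta_U\perp V(H)$.
\item $\dot Q(U^+,\delta_W)=\int_\Pi n\,a\cdot\nabla\eta=0$, by \eqref{DtN} and \eqref{sym}.
\item $|\dot Q(\delta_U,\delta_W)|\le C(\|\D\eta\|_\infty+\|\D^2\eta\|_3)\|\delta_U\|\|\delta_W\|\le C/\Lambda$, by a change of variables in $Q_t$ and Sobolev's inequality.
\end{itemize}
Thus $\beta'(0)=-c_0\,a\cdot b+O(1/\Lambda)$. We fix $\Lambda$ large, then $t$ with $\beta(t)<0$, and then $l$ large.
\end{proof}

\section{Needle variations and the maximum principle}\label{s4}

In this section we assume (H) and fix a vector $J=(J^1,\dots,J^m)$ of admissible costs. Thus $\rho$ and $\Phi$ in \eqref{cost} take values in $\R^m$. For $\lambda\in\R^m$ we write $\rho_\lambda=\lambda\cdot\rho$ and $\Phi_\lambda=\lambda\cdot\Phi$.

\subsection{Expansion of the Lagrangian}

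The operator
\[
\cL:V\to V'\times\R^m,\qquad\cL\psi=(L\psi,\Phi'(u)\psi),
\]
is Fredholm of index $-m$. A pair $\ell=(\lambda,v)\in\R^m\times V$ acts on $V'\times\R^m$ by $\ell(F,\tau)=\lambda\cdot\tau-\langle F,v\rangle$. The annihilator $\cN$ of the range of $\cL$ is finite dimensional. It consists of the \emph{multipliers}: the pairs for which $v$ solves \eqref{adj} with $F=\nabla\Phi_\lambda(u)$. Fix a complement $Z$ of the range of $\cL$, and let $V_1\subset V$ be the $L^2$-orthogonal complement of $\ker\cL$. An element of $Z$ annihilated by $\cN$ is zero.

A \emph{needle} is a triple $(x,R,S)$, where $x\in\G_0$, $R$ is a rotation with $Re_3=\nu(x)$, and $S$ is a profile. We put
\[
B_{jk}(x,R,S;\ell)=B_{jk}\big(S;R^{-1}a_j(x),R^{-1}b_k(x)\big),
\]
where $k=2$ is allowed only if $b=0$ on $\G_0$. This is linear in $\ell$ and continuous in $(x,R)$.

Fix finitely many needles $(x_i,R_i,S_i)$ with distinct points $x_i$. Let $s=(s_i)$ range over a compact set of vectors with positive entries, and put $r_i=\eps s_i$. For small $\eps$, let $T$ be the deformation given by
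\[
T(x_i+r_iR_iz)=x_i+r_iR_iS_i(z)
\]
near $x_i$ and by the identity elsewhere. Write $P=P_T$, and for $w,\ph\in V$ put
\[
\langle e_T(w),\ph\rangle=\langle e(Pw),P\ph\rangle,\qquad J_T(w)=\int_{T(\oo)}\rho+\Phi(Pw).
\]
If $e_T(w)=0$, then $g+Pw$ is a flow in $T(\oo)$ with cost $J_T(w)$. Since $L$ may be singular, we first solve only modulo $Z$.

\begin{proposition}\label{pr:exp}
Fix $C_0>0$. For small $\eps$ and $|\tau|\le C_0\eps^3$ there are $\delta\in V_1$ and $\zeta\in Z$, continuous in $(s,\tau)$, such that
\begin{equation}\label{LS}
\big(e_T(u+\delta),\ J_T(u+\delta)-J(\oo,y)-\tau\big)=\zeta,\qquad\|\delta\|+|\zeta|\le C\eps^{j+1/2}.
\end{equation}
Let $\ell=(\lambda,v)\in\cN$. Then for $k=1$, and also for $k=2$ if $b=0$ on $\G_0$,
\begin{equation}\label{exp}
\ell(\zeta)=-\lambda\cdot\tau+\int\rho_\lambda(1_{T(\oo)}-1_\oo)+\alpha\sum_ir_i^{j+k+1}B_{jk}(x_i,R_i,S_i;\ell)+o(\eps^{j+k+1}),
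\end{equation}
uniformly in $(s,\tau)$.
\end{proposition}

\begin{proof}
\emph{Step 1. Local estimates.} Let $\cB$ be a union of disjoint balls of radius $C\eps$, centred at the $x_i$, that contains the support of $T-{\rm I}$. Put $[\ph]=\|\D\ph\|_{L^2(\cB)}$. A field $\ph\in V$ vanishes on a fixed fraction of each ball. Also $|\D T|+|(\D T)^{-1}|+\eps|\D^2T|\le C$. So the inequalities of Poincar\'e and Sobolev give, for $\psi=\ph$ and for $\psi=P\ph$,
\begin{equation}\label{loc}
[\psi]+\eps^{-1}\|\psi\|_{L^2(\cB)}+\eps^{-1/4}\|\psi\|_{L^4(\cB)}\le C[\ph].
\end{equation}
In particular $\|P\ph\|$ and $\|\ph\|$ are uniformly equivalent, since the same estimates hold for $P^{-1}$. The field $P\ph-\ph$ is solenoidal and compactly supported in $\cB$, so its integral over each ball is zero. Hence $|\int h\cdot(P\ph-\ph)|\le C\eps^{7/2}[\ph]$.

Let $w=u+\delta$ with $\|\delta\|\le C\eps^{j+1/2}$. By Lemma \ref{le:reg}, $[w]\le C\eps^{j+1/2}$. By \eqref{loc}, $N(w)$ and $N(Pw)$ are $O(\eps^{j+3/2})$ in $L^2(\cB)$. Therefore
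\begin{equation}\label{eT}
\langle e_T(w)-e(w),\ph\rangle=\alpha Q_T(w,\ph)+O(\eps^{j+3/2})[\ph],\qquad|Q_T(w,\ph)|\le C\eps^{j+1/2}[\ph].
\end{equation}
Also $\|Pw-w\|_2\le C\eps^{j+3/2}$. Since $\nabla\Phi(u)$ is continuous at $x_i$ and $Pw-w$ has integral zero on each ball,
\begin{equation}\label{PhiT}
\Phi(Pw)-\Phi(w)=o(\eps^{j+3})+O(\eps^{j+3/2})\|\delta\|_2 .
\end{equation}

\emph{Step 2. Solution of \eqref{LS}.} Let $\Theta(\delta,\zeta)$ be the difference of the two sides of the equation. Its derivative at the origin is
\[
\Theta'(\psi,\zeta)=\cL\psi-\zeta+\big(\alpha Q_T(\psi,\cdot),0\big)+O(\eps)\|\psi\|,
\]
by \eqref{loc}. The principal part $\alpha\int\D P\psi:\D P\ph$ is uniformly coercive and the other terms are compact. So $\Theta':V_1\times Z\to V'\times\R^m$ is Fredholm of index zero.

We claim that $\Theta'$ is bounded below, uniformly for small $\eps$. Otherwise there is a sequence with $\eps\to0$, $\|\psi_n\|+|\zeta_n|=1$ and $\Theta'(\psi_n,\zeta_n)\to0$. For fixed $\ph$ we have $|Q_T(\psi_n,\ph)|\le C[\ph]\to0$. So every weak limit satisfies $\cL\psi=\zeta$, and is zero. Then $\zeta_n\to0$ and $\psi_n\to0$ in $L^4$. Testing with $\psi_n$ and using coercivity gives $\|\psi_n\|\to0$, a contradiction.

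The second derivative of $\Theta$ is uniformly bounded near the origin. By \eqref{eT} and \eqref{PhiT}, $\Theta(0,0)=O(\eps^{j+1/2})$, because $j+\frac12<3$. The contraction principle now gives \eqref{LS} and the continuous dependence on $(s,\tau)$. From now on $w=u+\delta$ is this solution.

\emph{Step 3. A bound in a weak norm.} Let $\oo_1$ be the intersection of $\oo$ with a fixed small neighbourhood of the points $x_i$, and let $|F|_*=\|F\|_{L^{4/3}(\oo)}+\|F\|_{L^4(\oo_1)}$. We claim that
\begin{equation}\label{weak}
\Big|\int F\cdot\delta\Big|\le C\eps^3|F|_* .
\end{equation}
Since $\delta\in V_1$ and $\ker\cL$ is a finite dimensional subspace of $L^6$, we may assume that $F$ annihilates $\ker\cL$. Then there is a unique $\ell'=(\lambda',v')$, vanishing on $Z$, with $\ell'(\cL\psi)=\int F\cdot\psi$ for all $\psi\in V$. It satisfies $|\lambda'|+\|v'\|\le C|F|_*$. The field $v'$ solves \eqref{adj} with right side $\nabla\Phi_{\lambda'}(u)-F$. By Lemma \ref{le:reg} and the closed graph theorem, $|\D v'|\le C|F|_*$ near the $x_i$. Hence $[v']\le C\eps^{3/2}|F|_*$.

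Now $\int F\cdot\delta=\ell'(\cL\delta-\zeta)$. The second component of $\cL\delta-\zeta$ is $O(\eps^3)$, by \eqref{LS} and \eqref{PhiT}. For the first component we use
\begin{equation}\label{quad}
\langle e(w),\ph\rangle=\langle L\delta,\ph\rangle-\int\delta\otimes\delta:\D\ph\qquad(\ph\in V).
\end{equation}
With \eqref{eT}, this gives $|\langle L\delta-e_T(w),v'\rangle|\le C(\eps^{j+2}+\eps^{2j+1})|F|_*$, and \eqref{weak} follows.

Take $F=\delta$ and $F=\D v\,\delta$ in \eqref{weak}. In both cases $|F|_*\le C\|\delta\|$. Therefore
\begin{equation}\label{small}
\|\delta\|_2^2+\Big|\int\delta\otimes\delta:\D v\Big|\le C\eps^{j+7/2}.
\end{equation}

\emph{Step 4. Blow-up.} Fix $i$ and drop it from the notation. Let $U$ and $W$ be the wall flows of Section \ref{s3} with coefficients $R^{-1}a_j(x)$ and $R^{-1}b_k(x)$. By Lemma \ref{le:reg},
\[
r^{-j}R^{-1}u(x+rRz)\to U^+,\qquad-r^{-k}R^{-1}v(x+rRz)\to W^+\qquad\text{in }H^1_{\rm loc}(\R^3).
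\]
By \eqref{LS}, the fields $r^{-j}R^{-1}\delta(x+rRz)$ are bounded in $V(\R^3)$. Any weak limit $\delta_0$ vanishes outside $H$, and so belongs to $V(H)$.

Let $\ph\in\Ds(H)$, and define $\ph_\eps$ by $\ph_\eps(x+rRz)=R\ph(z)$. For small $\eps$ this field lies in $V$, and $\eps^{-1/2}\ph_\eps$ tends weakly to zero. As $Z$ is finite dimensional, \eqref{LS} gives $\langle e_T(w),\ph_\eps\rangle=o(\eps^{j+1})$. We insert \eqref{eT} and \eqref{quad}. The convective terms are $O(\eps^{j+2})$, by Poincar\'e's inequality on a ball of radius $C\eps$. Dividing by $\alpha r^{j+1}$ and passing to the limit, we obtain
\[
\int\D\delta_0:\D\ph+Q_S(U^++\delta_0,\ph)=0 .
\]
Since $\int\D U^+:\D\ph=0$, this is \eqref{model} for $P_S(U^++\delta_0)$. So $U^++\delta_0=P_S^{-1}Y_U$, along any sequence of parameters with $\eps\to0$. Consequently, uniformly in $(s,\tau)$,
\begin{equation}\label{QT}
Q_T(w,-v)=\sum_ir_i^{j+k+1}B_{jk}(x_i,R_i,S_i;\ell)+o(\eps^{j+k+1}).
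\end{equation}

\emph{Step 5. Conclusion.} By \eqref{LS},
\begin{align*}
\ell(\zeta)={}&-\lambda\cdot\tau+\int\rho_\lambda(1_{T(\oo)}-1_\oo)+\langle e_T(w)-e(w),-v\rangle\\
&+\big\{\Phi_\lambda(Pw)-\Phi_\lambda(w)\big\}+\big\{\Phi_\lambda(w)-\Phi_\lambda(u)-\langle e(w),v\rangle\big\}.
\end{align*}
The first brace is $o(\eps^{j+3})$, by \eqref{PhiT} and \eqref{small}. In the second brace the terms linear in $\delta$ cancel, by \eqref{quad} and the adjoint equation. So it is $o(\eps^{j+3})$ too, by \eqref{small}. Note that $j+3\ge j+k+1$. Finally $[v]\le C\eps^{k+1/2}$, and \eqref{eT} and \eqref{QT} give \eqref{exp}.
\end{proof}

\subsection{Combining effects of different orders}

Let $X$ be a finite direct sum of finite dimensional spaces $X_k$ with distinct positive weights $d_k$. For $s>0$, let $\Delta_s$ act on $X_k$ as multiplication by $s^{d_k}$.

\begin{lemma}\label{le:grad}
Let $\mathcal A\subset X$. Suppose that, for each $k$, every nonzero linear form on $X_k$ is negative on the $k$-th component of some $A\in\mathcal A$. Then there are $A_1,\dots,A_n\in\mathcal A$, not necessarily distinct, such that $s\mapsto\sum_i\Delta_{s_i}A_i$ has a zero in $(0,\infty)^n$ at which its derivative is onto.
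\end{lemma}

\begin{proof}
Let $\cS$ be the set of all finite sums $\sum\Delta_{s_i}A_i$. Let $\cS^\circ$ be the set of those that have a representation with surjective derivative. Then $\cS^\circ$ is open and $\cS^\circ+\cS\subset\cS^\circ$. Since the weights are distinct, a linear form that annihilates all the vectors $\frac d{ds}\Delta_sA$ annihilates every component of every $A$, and is zero. So these vectors span $X$, and $\cS^\circ\ne\emptyset$. It now suffices to show that $\cS$ is dense, for then it meets $-\cS^\circ$.

The closure $\overline\cS$ contains $0$ and is stable under addition and under $\Delta_s$. Order the $X_k$ by increasing weight, and suppose that $\overline\cS$ contains those that precede $X_k$. For $A\in\mathcal A$, let $A'$ be $A$ with its components in those spaces removed. Then $A'\in\overline\cS$. For $t>0$, the vector $n\,\Delta_{(t/n)^{1/d_k}}A'\in\overline\cS$ tends, as $n\to\infty$, to $t$ times the $k$-th component of $A$. By hypothesis, the closed convex cone generated by these components is $X_k$. So $X_k\subset\overline\cS$, and we conclude by induction.
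\end{proof}

\subsection{The maximum principle}

Let $\theta\in\R^m$. We say that $J$ is \emph{controllable modulo $\theta$} if, for every $r>0$, the vectors $J(\oo',y')+t\theta$, with $t\ge0$ and $(\oo',y')$ $r$-close, fill a neighbourhood of $J(\oo,y)$.

\begin{theorem}\label{th:max}
Assume {\rm(H)}, and suppose that $J$ is not controllable modulo $\theta$ at $(\oo,y)$. Then there is a multiplier $(\lambda,v)\ne0$ with the following properties.
\begin{itemize}
\item[(a)] $\lambda\cdot\theta\ge0$, and for every needle $(x,R,S)$,
\begin{equation}\label{pont}
\rho_\lambda(x)\vol S+\alpha B_{11}\big(S;R^{-1}a(x),R^{-1}b(x)\big)\ge0 .
\end{equation}
In particular $\rho_\lambda=\alpha\,a\cdot b$ and $3\,a\cdot b\ge|a||b|$ on $\G_0$.
\item[(b)] If $\lambda\cdot\theta=0$ and $\rho_\lambda\equiv0$ in $O$, then $\D v=0$ and $\D^2v=0$ on $\G_0$.
\end{itemize}
\end{theorem}

\begin{proof}
The last assertion of (a) follows from \eqref{pont} by Corollary \ref{co:leg}. Let $\cK\subset\cN$ be the cone of multipliers that satisfy (a). Suppose that (b) fails for every nonzero element of $\cK$. We shall prove that $J$ is controllable modulo $\theta$.

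Every element of $\cK$ now has $\lambda\cdot\theta=0$ and $\rho_\lambda\equiv0$ in $O$, and hence $|a||b|=0$ on $\G_0$. Conversely, these three conditions imply (a). So $\cK$ is a linear space. Put $\cN_2=\{\ell\in\cK:b=0\text{ on }\G_0\}$, and choose complements
\[
\cK=\cN_1\oplus\cN_2,\qquad\cN=\cN_0\oplus\cK .
\]
Give the dual spaces $X_k=\cN_k^*$ the weights $d_0=3$, $d_1=j+2$ and $d_2=j+3$. If $j=1$, then $\cN_1=0$ and we omit it. So the weights are distinct.

To a needle we associate the vector $A\in X=\cN^*$ defined as follows. For $\ell\in\cN_0$, $A(\ell)$ is the left side of \eqref{pont}. For $\ell\in\cN_k$ with $k=1,2$, $A(\ell)=\alpha B_{jk}(x,R,S;\ell)$. Let $\mathcal A$ consist of these vectors and of $A_\theta:\ell\mapsto\lambda\cdot\theta$, which lies in $X_0$.

We check the hypothesis of Lemma \ref{le:grad}. A nonzero $\ell\in\cN_0$ violates (a), so $A(\ell)<0$ for some $A\in\mathcal A$. A nonzero $\ell\in\cN_1$ has $b_1\not\equiv0$ on $\G_0$. A nonzero $\ell\in\cN_2$ has $b_2\not\equiv0$ on $\G_0$, because (b) fails. Since $a_j\ne0$ on $\G_0$, in the last two cases Proposition \ref{pr:neg} provides a needle with $A(\ell)<0$.

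So we obtain a map $\Psi(s)=\sum\Delta_{s_i}A_i$ with a zero at which the derivative is onto. This property survives small changes of the $A_i$. As $\G_0$ is open and $A$ is continuous in $(x,R)$, we may assume that the needles have distinct points. Restrict $s$ to a small closed ball $\mathcal U$ of dimension $\dim X$, centred at the zero, on which $\Psi$ is a diffeomorphism onto its image.

Let $|\tau_0|\le\eps^6$. Apply Proposition \ref{pr:exp} with $\tau=\tau_0-\eps^3\sum's_i^3\,\theta$, where the sum runs over the indices assigned to $A_\theta$, and regard $\zeta$ as an element of $X$. Use \eqref{exp} with $k=1$ on $\cN_0$ and $\cN_1$, and with $k=2$ on $\cN_2$. The integral in \eqref{exp} equals $\sum r_i^3\rho_\lambda(x_i)\vol S_i+o(\eps^3)$, and it is exactly zero on $\cK$. If $j=2$, then $a=0$ in \eqref{pont}, and the sum in \eqref{exp} is $O(\eps^4)$. In all cases we find
\[
\Delta_{1/\eps}\,\zeta\longrightarrow\Psi(s)\qquad(\eps\to0),
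\]
uniformly in $s\in\mathcal U$ and in $\tau_0$. By the homotopy invariance of the Brouwer degree, for each small $\eps$ and each $|\tau_0|\le\eps^6$ there is $s\in\mathcal U$ with $\zeta=0$. Then $y'=g+P(u+\delta)$ is a flow in $\oo'=T(\oo)$, and
\[
J(\oo',y')+t\theta=J(\oo,y)+\tau_0\qquad\text{for some }t\ge0 .
\]
By \eqref{LS} and \eqref{loc}, this pair is $C\eps$-close to $(\oo,y)$. So $J$ is controllable modulo $\theta$, contrary to the hypothesis.
\end{proof}

\section{Adjoint state system and optimal bodies}\label{s5}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{th:adj}]
If $\G$ is a closed connected surface of genus $\ne1$, the continuous tangent field $a$ has a zero, by the Poincar\'e--Hopf theorem. Then either $a\equiv0$, or, by connectedness, $\{a\ne0\}$ has a boundary point in $\G$. In both cases $\overline\G_0\cap\G$ contains a stagnation point.

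In the constrained case, minimality implies that $(J,|\oo|)$ is not controllable modulo $\theta=(1,0)$. Theorem \ref{th:max} gives $(\lambda_0,\mu,v)\ne0$ such that $\lambda_0\ge0$, $v$ solves \eqref{adj} with $F=\lambda_0\nabla\Phi(u)$, and
\[
\lambda_0\rho+\mu=\alpha\,a\cdot b,\qquad3\,a\cdot b\ge|a||b|\qquad\text{on }\overline\G_0\cap\G .
\]
In the unconstrained case we apply the theorem to $J$ alone, with $\theta=1$, and get the same conclusion with $\mu=0$.

Suppose that $\lambda_0=0$. Then $\mu=0$; in the constrained case this follows by evaluation at the stagnation point. By part (b) of Theorem \ref{th:max}, $\D v$ and $\D^2v$ vanish on $\G_0$. Lemma \ref{le:uc} gives $v=0$, a contradiction. So $\lambda_0>0$, and we divide by it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:con}]
Since $y=u$ in $O$ and $y\not\equiv0$, Lemma \ref{le:uc} with $w=y$ shows that (H) holds. It still holds if $O$ is made smaller.

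Let $(\lambda,\mu,v)\ne0$ be a multiplier for $(M,|\oo|)$ that satisfies (a) and (b) of Theorem \ref{th:max} with $\theta=0$. We claim that $\mu\ne0$. Otherwise $\rho_\lambda\equiv0$, so $\D v=0$ and $\D^2v=0$ on $\G_0$. By \eqref{M}, the field $w=v-\sum\lambda_i\ph_i$ solves the homogeneous adjoint equation in $\oo$, and $w=v$ in $O$. Lemma \ref{le:uc} gives $w=0$ in $\oo$. By independence $\lambda=0$, and then $v=0$. This proves the claim.

(i) If $M$ were not controllable, Theorem \ref{th:max} applied to $M$ would give such a multiplier with $\mu=0$.

(ii) Shrink $O$ so that $\G$ is connected and still contains the stagnation point. As before, $\overline\G_0\cap\G$ contains a zero of $a$. If $(M,|\oo|)$ were not controllable, Theorem \ref{th:max} would give a multiplier with $\mu=\alpha\,a\cdot b$ on $\G_0$. Then $\mu=0$ by continuity, which contradicts the claim.

(iii) By (ii), $a$ has no zero, so $\G_0=\G$. The multiplier of Theorem \ref{th:max} has $\mu\ne0$ and $3\mu=3\alpha\,a\cdot b\ge\alpha|a||b|$. So $\mu>0$, and we normalize it to $\mu=\alpha$.
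\end{proof}

\begin{proof}[Proof of Corollary \ref{co:body}]
Let $O$ be a thin neighbourhood of the given surface. By the Poincar\'e--Hopf theorem the surface has a stagnation point. We have $y\not\equiv0$, because $y=g$ on $\p\mathcal C$. Six basic rigid motions have linearly independent traces on $\p\mathcal C$, and $g$ has a nonzero trace. So Theorem \ref{th:con}(ii) applies to the force and torque, and to $M_g=2J_2+\text{const}$. The other assertions follow, because the competitors $T(K)$ have the topology and the regularity of $K$.
\end{proof}

Theorem \ref{th:con}(i) also bears on the reconstruction of a body from finitely many measured moments $d_i$. If $\G\neq\emptyset$, every local minimizer of $\sum_i(M_{\ph_i}-d_i)^2$ fits the data exactly.

\subsection{An example and final remarks}

The stagnation point in Theorem \ref{th:con}(ii) cannot be dispensed with. Let $\oo=(0,1)^3$, let $y=x_3e_1$ be the Couette flow, and let $O$ be a small ball centred in the interior of the bottom face. Take $g=-\curl(\chi\,x_3^2e_2/2)$, where $\chi\in C_c^\infty(\R^3)$ vanishes in $O$ and equals $1$ near the other five faces. For every competitor,
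\[
\int_{\oo'}\curl y'=\int_\oo\curl g=\int_\oo\curl y=e_2 .
\]
If $|\oo'|=1$, the Cauchy--Schwarz inequality gives $J_2(\oo',y')\ge\alpha/2=J_2(\oo,y)$. So the flat wall minimizes $J_2$ at fixed volume, for every $\alpha$.

Some questions remain open. Our competitors are uniformly close to the identity and have bounded derivatives, but they are not $C^1$-close to it. We do not know whether a smooth body can be optimal among its $C^1$-small deformations alone. Corollary \ref{co:body} leaves out tori, on which an optimal flow would have to satisfy the conditions of Theorem \ref{th:con}(iii). Finally, our results force an optimal body of spherical type to have a singular point, but they do not show that such a body exists, nor that its singularities are the cones predicted by Pironneau.

\end{document}
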